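\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newenvironment{proof}[1][Proof]{\noindent {\bf #1:}}{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Kf}{\mathbf{K}}
\newcommand{\Sf}{\mathbf{S}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\relu}{\mathrm{ReLU}}

\title{\bf Stability verification of dynamical systems controlled by neural networks: short proofs of the Lyapunov criterion and of undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives short proofs of two theorems of Korda on discrete-time systems controlled by neural networks. First, we derive from a single inequality his Lyapunov criterion, which certifies global attractivity and, under a continuity hypothesis, global asymptotic stability. Second, we prove that global asymptotic stability of a linear system with a ReLU controller is undecidable. The known proof rests on the undecidability of stability for saturated linear systems, and through it on Hooper's immortality theorem. Ours assumes only the halting problem for two-counter machines and consists of one explicit system and two elementary lemmas. It works with five state variables and integer weights, or with one hidden layer if the dimension is unrestricted. It also shows that the stable instances are not recursively enumerable.
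\end{abstract}

\section{Introduction}

A neural network placed in a feedback loop should come with a guarantee that the loop is stable. Korda~\cite{korda} proved one theorem on how to obtain such a guarantee and one on why this cannot always be automated. The first, \cite[Theorem~1]{korda}, is a Lyapunov criterion in the framework of~\cite{kordajones}, and it justifies the semidefinite programs of that paper. The second, \cite[Theorem~3]{korda}, says that no algorithm decides global asymptotic stability of a linear system with a ReLU controller. We prove both at full strength.

The larger simplification concerns undecidability. The argument in~\cite{korda} is brief because it quotes the theorem of Blondel, Bournez, Koiran and Tsitsiklis~\cite{saturated} on saturated linear systems. That theorem starts from Hooper's difficult result~\cite{hooper} that one cannot decide whether a Turing machine halts from every configuration, infinite tapes included. It then encodes tapes by real numbers and has to control the trajectories that encode no tape.

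We use none of this. We make a counter machine count its steps and start afresh whenever it halts, so that it has a \emph{bounded} orbit exactly when the original machine halts. We then confine the state to a box that shrinks whenever the state is invalid or tries to leave it. A box that does not shrink to a point must contain a bounded orbit. Hence the system is stable exactly when the machine does not halt. The counters are stored without any encoding, and no error estimate is needed.

Several ingredients have precedents. Restarting a counter machine to erase bad initial data was used in~\cite{piecewise} for discontinuous piecewise affine maps, and recently in~\cite{kordaODE} for polynomial vector fields; neither construction is a ReLU network. Two-counter machines are simulated by ReLU networks in~\cite{schilling}, for the purpose of reachability. The closest relative of our box is due to Baeumer and Kresin~\cite{hawkes}. In a continuous-time ReLU system, they let simulation errors suppress a scale coordinate and find an exact computation in the limit set; their reduction still relies on Hooper's technique. The limit set argument itself is LaSalle's invariance principle~\cite{lasalle}. What is new here, as far as we know, is the passage through bounded orbits, which lets a step counter take the place of Hooper's theorem.

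In summary, this note provides:
\begin{itemize}
\item A direct proof of the Lyapunov criterion. This is the classical Lyapunov argument, arranged so that the contradiction, the double limit and the uniform continuity used in~\cite{korda} are not needed.
\item An elementary proof of undecidability, directly from the halting problem.
\item As a by-product, the fact that no sound algorithm certifies all stable linear systems with ReLU controllers.
\end{itemize}
We do not reprove the finer results of~\cite{saturated}, which concern saturated systems and continuous piecewise affine maps in dimension three.

\section{Problem setting}

We study the closed loop
\begin{equation}\label{eq:cl}
x^+ = f(x,\bs\psi(x)), \qquad x\in\Rb^n,
\end{equation}
with a polynomial map $f:\Rb^n\times\Rb^m\to\Rb^n$ and a controller
\begin{equation}\label{eq:NN}
\bs\psi(x) = W_N\,\rho_{N-1}\big(\cdots\rho_1(W_1x+b_1)\cdots\big)+b_N
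\end{equation}
having $N-1$ hidden layers. The activations $\rho_i$ act componentwise and are semialgebraic. As in~\cite{korda}, we fix vectors of polynomials $g$ and $h$ such that $u=\bs\psi(x)$ if and only if some lifting variable $\lambda\in\Rb^{n_\lambda}$ satisfies
\[
g(x,u,\lambda)\ge 0,\qquad h(x,u,\lambda)=0.
\]
Such a triple $(x,u,\lambda)$ is called \emph{admissible}. A \emph{ReLU network} is one in which every activation is $\relu(\alpha)=\max(\alpha,0)$. The Euclidean norm is written $\|\cdot\|_2$, and $\|\cdot\|$ always denotes the maximum norm.

\begin{example}[Max-min formulas]\label{ex:formulas}
Consider a map built from the coordinates and the constant $1$ by integer linear combinations, $\max$ and $\min$. The identities
\[
\max(\alpha,\beta)=\beta+\relu(\alpha-\beta),\qquad \min(\alpha,\beta)=\alpha-\relu(\alpha-\beta)
\]
remove $\max$ and $\min$, and $\alpha=\relu(\alpha)-\relu(-\alpha)$ carries a value across a layer. So the formula can be converted algorithmically into a ReLU network~(\ref{eq:NN}) with integer weights and biases. The norm $\|x\|=\max_i\max(x_i,-x_i)$ may be used in such formulas.
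\end{example}

\section{Stability analysis}

\begin{definition}[Stability]
The system~(\ref{eq:cl}) is globally attractive if every trajectory $(x_k)_{k\ge0}$ tends to $0$. It is Lyapunov stable if for each $\epsilon>0$ one has $\sup_k\|x_k\|_2\le\epsilon$ for all $x_0$ in some neighborhood of $0$. It is globally asymptotically stable if it has both properties.
\end{definition}

These notions do not depend on the norm. Let $\Kf$ be the set of all $(x,u,\lambda,x^+,u^+,\lambda^+)$ in which both triples are admissible and $x^+=f(x,u)$. The Lyapunov conditions of~\cite{korda} require that, on $\Kf$,
\begin{equation}\label{eq:lyap}
V(x^+,u^+,\lambda^+)-V(x,u,\lambda)\le-\|x\|_2^2,\qquad V(x,u,\lambda)\ge0 .
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{korda}}]\label{thm:lyap}
Let $V$ be continuous and satisfy~(\ref{eq:lyap}) on $\Kf$.
\begin{enumerate}
\item The system~(\ref{eq:cl}) is globally attractive.
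\item It is globally asymptotically stable in each of the following cases:
\begin{enumerate}
\item $\bs\psi$ is continuous, and there is a continuous map $\bar\lambda$ such that $(x,\bs\psi(x),\bar\lambda(x))$ is admissible for all $x$;
\item $V$ depends on $x$ only.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Along a trajectory, choose admissible triples $(x_k,u_k,\lambda_k)$ and put $v_k=V(x_k,u_k,\lambda_k)$. By~(\ref{eq:lyap}), $0\le v_{k+1}\le v_k-\|x_k\|_2^2$. So $v_k$ decreases to a limit $v_\infty$, and
\begin{equation}\label{eq:key}
\|x_k\|_2^2\;\le\; v_k-v_\infty\;\le\; v_0-v_\infty .
\end{equation}
The middle term tends to zero, which proves the first claim.

In case (a) take $\lambda_k=\bar\lambda(x_k)$ and $U(x)=V(x,\bs\psi(x),\bar\lambda(x))$; in case (b) take $U=V$. Then $v_k=U(x_k)$ with $U$ continuous, so $v_\infty=U(0)$. The last term of~(\ref{eq:key}) is therefore $U(x_0)-U(0)$, which tends to zero with $x_0$. This is Lyapunov stability.
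\end{proof}

\subsection{Undecidability of stability}

The first sentence of the next theorem is \cite[Theorem~3]{korda}.

\begin{theorem}\label{thm:undec}
No algorithm decides, given rational matrices $A$, $B$ and a ReLU network $\bs\psi$ with rational weights and biases, whether $x^+=Ax+B\bs\psi(x)$ is globally asymptotically stable. In fact, the stable instances are not recursively enumerable, even for $n=m=5$, $A=0$, $B=I$ and integer weights and biases.
\end{theorem}

The proof uses one outside result. A \emph{two-counter machine} $M$ has a state $q\in\{0,\dots,\ell\}$, where $\ell\ge1$, and nonnegative integer counters $r_1,r_2$. When $q\ge1$, it looks up $(q,\min(r_1,1),\min(r_2,1))$ in a finite table. The entry gives the next state and, for each counter, an increment in $\{-1,0,1\}$; a zero counter is never decremented. We say that $M$ \emph{halts} if it reaches $q=0$ from $(q,r_1,r_2)=(1,0,0)$. By Minsky's theorem~\cite[Chapter~14]{minsky}, no algorithm decides whether a given $M$ halts. Since the halting machines are recursively enumerable, the others are not.

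\paragraph{From halting to bounded orbits.}
Add a step counter $c$ and let $z=(q,r_1,r_2,c)$ range over $\Rb^4$. Put
\[
\pi(z)=\big(q,\min(r_1,1),\min(r_2,1),\min(c,1)\big),\qquad \Sf=\{0,\dots,\ell\}\times\{0,1\}^3,
\]
and
\[
\Zf=\pi^{-1}(\Sf)=\{0,\dots,\ell\}\times\big(\{0\}\cup[1,\infty)\big)^3 .
\]
A point $z\in\Zf$ moves by one of three rules:
\begin{itemize}
\item \emph{Run.} If $q\ge1$, apply the table of $M$ to $(q,r_1,r_2)$ and add $1$ to $c$.
\item \emph{Drain.} If $q=0$ and $z\ne0$, subtract $1$ from each nonzero entry of $z$.
\item \emph{Restart.} If $z=0$, go to $(1,0,0,0)$.
\end{itemize}
Each rule adds to $z$ an integer vector that depends only on $s=\pi(z)$; call it $\delta(s)$. Define on all of $\Rb^4$
\begin{equation}\label{eq:Gd}
G(z)=z+\sum_{s\in\Sf}\relu\big(1-\|\pi(z)-s\|\big)\,\delta(s),
\qquad
d(z)=\min_{s\in\Sf}\|\pi(z)-s\| .
\end{equation}
The zero set of $d$ is $\Zf$. Distinct points of $\Sf$ are at distance at least $1$, so $G(z)=z+\delta(\pi(z))$ on $\Zf$; that is, $G$ follows the three rules there. By a \emph{valid orbit} we mean an infinite sequence with $z_{k+1}=G(z_k)$ and $d(z_k)=0$ for all $k\ge0$. Its counters need not be integers.

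\begin{lemma}\label{lem:orbit}
A bounded valid orbit exists if and only if $M$ halts.
\end{lemma}

\begin{proof}
If $M$ halts, the orbit of $(1,0,0,0)$ runs until $q=0$, drains its integer counters and restarts. It is valid and periodic.

Conversely, a bounded valid orbit has $q=0$ infinitely often, since otherwise $c\to\infty$. Once $q=0$, draining lowers the nonnegative sum $r_1+r_2+c$ by at least $1$ per step, so the orbit reaches $0$ and then $(1,0,0,0)$. From there it follows the computation of $M$ until $q=0$ occurs again. Hence $M$ halts.
\end{proof}

\paragraph{From bounded orbits to stability.}
Add a variable $t\in\Rb$, the radius of the box, and define $F(z,t)=(z^+,t^+)$ by
\begin{subequations}\label{eq:F}
\begin{align}
t^+&=\relu\Big(t-d(z)-\relu\big(\|G(z)\|-t\big)\Big),\\
z^+&=\max\big(-t^+,\,\min(G(z),t^+)\big)\quad\text{componentwise}.
\end{align}
\end{subequations}
The next lemma uses only that $G$ and $d$ are continuous and $d\ge0$.

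\begin{lemma}\label{lem:box}
The system $x^+=F(x)$, with $x=(z,t)$, is globally asymptotically stable if and only if there is no bounded valid orbit.
\end{lemma}

\begin{proof}
Two facts can be read off~(\ref{eq:F}):
\begin{enumerate}
\item[(i)] $\|F(x)\|=t^+\le|t|\le\|x\|$.
\item[(ii)] For $t>0$, we have $t^+=t$ if and only if $d(z)=0$ and $\|G(z)\|\le t$. In that case $z^+=G(z)$.
\end{enumerate}
By (i), the system is always Lyapunov stable. If $(z_k)$ is a valid orbit bounded in norm by some $t>0$, then by (ii) the sequence $(z_k,t)$ is a trajectory, and it does not tend to $0$.

Conversely, suppose that a trajectory $x_k=(z_k,t_k)$ does not tend to $0$. By (i), for $k\ge1$ the numbers $t_k=\|x_k\|$ decrease to a limit $\tau>0$. The trajectory is bounded, so a subsequence $x_{k_i}$ converges to some $\bar x$. For each $j\ge0$, continuity gives $F^j(\bar x)=\lim_i x_{k_i+j}$, so $F^j(\bar x)=(\bar z_j,\tau)$ with $\|\bar z_j\|\le\tau$. By (ii), $(\bar z_j)$ is a valid orbit, and it is bounded.
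\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Example~\ref{ex:formulas}, formulas~(\ref{eq:Gd}) and~(\ref{eq:F}) define a ReLU network $F:\Rb^5\to\Rb^5$ whose integer weights and biases can be computed from $M$. Take $A=0$, $B=I$ and $\bs\psi=F$. By Lemmas~\ref{lem:orbit} and~\ref{lem:box}, the closed loop is globally asymptotically stable if and only if $M$ does not halt. Both claims now follow from Minsky's theorem.
\end{proof}

\subsection{Shallow networks and certificates}

The statement of \cite[Theorem~3]{korda} does not restrict the depth, but the networks in its proof have one hidden layer. This refinement follows from ours by the familiar device of pipelining, in which each layer gets its own block of state variables.

\begin{corollary}\label{cor:shallow}
If the dimension $n=m$ is part of the input, both conclusions of Theorem~\ref{thm:undec} hold for $A=0$, $B=I$ and ReLU networks with one hidden layer and integer weights and biases.
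\end{corollary}

\begin{proof}
Write $F=L_p\circ\dots\circ L_1$, where each $L_i$ is an integer network with one hidden layer. Put $e_1=0$ and $e_{i+1}=L_i(e_i)$, so that $e_{p+1}=F(0)=0$. Replacing each $L_i$ by $y\mapsto L_i(y+e_i)-e_{i+1}$ leaves $F$ unchanged and makes $L_i(0)=0$. Then
\[
\Phi(y_1,\dots,y_p)=\big(L_p(y_p),L_1(y_1),\dots,L_{p-1}(y_{p-1})\big)
\]
is an integer network with one hidden layer. For $j\ge1$, the iterate $\Phi^{jp}$ acts on block $i$ as
\[
(L_{i-1}\circ\dots\circ L_1)\circ F^{j-1}\circ(L_p\circ\dots\circ L_i),
\]
which is $F^j$ for $i=1$. The outer factors are continuous and send $0$ to $0$, so $\Phi^p$ is globally asymptotically stable if and only if $F$ is. The same then holds for $\Phi$, because $\Phi,\dots,\Phi^{p-1}$ are continuous and fix $0$.
\end{proof}

\begin{remark}[Incompleteness of certificates]
By Theorem~\ref{thm:undec}, a procedure that accepts only stable instances must miss some stable instance, even if it is allowed to run forever. This applies to the sum-of-squares programs of \cite[Section~3.1]{korda}, with the outputs of the hidden layers as lifting variables. Their feasibility implies stability by Theorem~\ref{thm:lyap}, and at each degree it is decidable because the first-order theory of the reals is~\cite{tarski}. Hence some globally asymptotically stable linear system with a ReLU controller and $n=5$ makes these programs infeasible at every degree.
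\end{remark}

\begin{thebibliography}{99}

\bibitem{hawkes}
B.~Baeumer and C.~Kresin.
Undecidability of stationarity for signed ReLU Hawkes processes.
arXiv:2612.04766, 2026.

\bibitem{piecewise}
V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis.
Deciding stability and mortality of piecewise affine dynamical systems.
\emph{Theoretical Computer Science}, 255(1--2):687--696, 2001.

\bibitem{saturated}
V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis.
The stability of saturated linear dynamical systems is undecidable.
\emph{Journal of Computer and System Sciences}, 62(3):442--462, 2001.

\bibitem{hooper}
P.~K. Hooper.
The undecidability of the Turing machine immortality problem.
\emph{Journal of Symbolic Logic}, 31(2):219--234, 1966.

\bibitem{korda}
M.~Korda.
Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity.
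arXiv:2102.02273, 2021.

\bibitem{kordaODE}
M.~Korda.
Lyapunov stability of polynomial vector fields is undecidable.
arXiv:2609.22058, 2026.

\bibitem{kordajones}
M.~Korda and C.~N. Jones.
Stability and performance verification of optimization-based controllers.
\emph{Automatica}, 78:34--45, 2017.

\bibitem{lasalle}
J.~P. LaSalle.
\emph{The Stability of Dynamical Systems}.
SIAM, 1976.

\bibitem{minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{schilling}
C.~Schilling and M.~Zimmermann.
The reachability problem for neural-network control systems.
arXiv:2407.04988, 2024.

\bibitem{tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\end{thebibliography}

\end{document}
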